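# Sharp Limits to Improving on the Full Model in Gaussian Partially Linear Single-index Models with Many Uncertain Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained over the full-model estimator of one linear coefficient in a partially linear single-index model when, to first order, no loss is allowed anywhere in the parameter space. The errors are normal, the link is smooth, and the covariate of interest follows a normal linear regression, with unknown coefficients, on the other linear covariates. The linear part contains $q$ uncertain covariates with a well-conditioned design, and $q/n\to\kappa\in(0,1)$. The gain is sought simultaneously over all submodels in which at most $s$ uncertain covariates are related to the response or to the covariate of interest. If $s=o(\sqrt q)$, the best limiting ratio of mean squared errors is exactly $1-\kappa+\kappa r^*$, where $r^*$ is the value of a bivariate normal decision problem and $0.052<r^*<0.096$. Thus between 90% and 95% of the variance caused by the irrelevant covariates can be removed. If $s/\sqrt q\to\infty$, the best ratio is 1. The lower bounds apply to all estimators. The optimum is attained by correcting the full-model fit, with no search over submodels.

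**Keywords:** Ancillarity paradox; Focused information criterion (FIC); Frequentist model averaging (FMA); Lower bound; Many covariates; Profile least squares

## 1 Introduction

A partially linear single-index model (PLSIM) adds a linear predictor to an unknown function of an index. Its estimation was studied by Carroll et al. (1997) and Liang et al. (2010), among others. Yu et al. (2013) carried the FIC and FMA methods of Hjort and Claeskens (2003) over to this model, and Zou et al. (2025) studied averaging for prediction in single-index models of growing dimension.

Two features of Yu et al. (2013) motivate our question. First, their simulations use independent covariates, and their first focus parameter involves only the certain coefficients. By their Theorem 2, all submodels then give first-order equivalent estimators of it. Yet in their first setting, smoothed FIC lowers the mean squared error of the full model by 25% and 34%. Second, they suggest handling many uncertain covariates by screening and then averaging. With many covariates, even independent ones inflate the variance of the full model at first order (Cattaneo et al., 2018). We ask how much of this inflation can be removed without making the estimator worse elsewhere.

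With a fixed number of uncertain covariates, a first-order gain for a scalar focus must be paid for at nearby parameter values (Hájek, 1972). Bickel (1984) and Armstrong et al. (2025) optimize this trade-off. The uniform gains of Hansen (2016) and Cheng et al. (2019) concern vector parameters. Brown (1990) showed that a random design permits improvement for a scalar, namely the intercept when the covariates have known mean. Spiess (2017) obtained such an improvement for a treatment effect when treatment is known to be independent of the controls. Other gains rest on assumed sparsity (Belloni et al., 2014) or on an assumed bound for the effect of the controls (Li and Müller, 2021).

Here the dependence between the covariate of interest and the uncertain covariates is unknown, and protection is required for all values of the linear coefficients. Under normality, with a well-conditioned design and $q/n\to\kappa\in(0,1)$, we show that a first-order gain remains possible and find its exact size. We also show that it extends over all submodels with $o(\sqrt q)$ relevant covariates, and that the order $\sqrt q$ cannot be increased. To our knowledge, neither the constant nor the threshold appears in the literature.

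Several ideas come from earlier work. Locally, the coefficient is a difference of two variances, so the gain has the same source as Stein's (1964) improved variance estimator; see Kubokawa (1994) for variance ratios. Rukhin (1992) connected the high-dimensional variance problem with estimation of a positive normal mean. Our sparse priors are of the kind used by Baraud (2002) and Cai and Guo (2017). We identify their likelihood ratios by a second-moment device similar to that of Janson (1995).

Section 2 describes the model and the full-model fit. Section 3 constructs the estimator and gives the matching lower bounds. Section 4 bounds the constant, and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

## 2 Model Framework and Estimation

In vector form, the model for $n$ observations is

$$Y=g+\mu x+X_0\beta_0+W\beta_u+\sigma\varepsilon,\qquad x=X_0\pi_0+W\pi+\tau\varepsilon', \tag{2.1}$$

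where $g_i=\eta(Z_i^T\alpha)$, $\|\alpha\|=1$, and $\varepsilon,\varepsilon'$ are independent $N(0,I_n)$ vectors. The focus parameter is $\mu$. The matrix $X_0$ holds the other certain linear covariates, and the $n\times q$ matrix $W$ holds the uncertain ones. We condition on $Z$, $X_0$ and $W$, which may contain discrete variables.

All parameters are unknown. We collect them in $\vartheta\in\Theta$, with $\Theta$ specified by conditions (i) and (ii) in the Appendix. In particular, $\mu$, $\beta_u$ and $\pi$ are unrestricted.

Let $M_0$, $M_1$ and $M$ project onto the orthogonal complements of the columns of $X_0$, $(X_0,W)$ and $(X_0,W,x)$, respectively. Put

$$N=\operatorname{rank}M_0,\qquad \nu=N-q,\qquad \Sigma=W^TM_0W/N,\qquad e=M_1x/\|M_1x\|.$$

Let $\mathcal G$ be the set of vectors $g$ allowed by condition (ii). Profiling out the linear coefficients gives

$$\hat g\in\arg\min_{f\in\mathcal G}\|M(Y-f)\|^2,$$

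chosen as a measurable function of $(M,MY)$. Let $\hat\mu$ and $\hat\beta_u$ be the coefficients of $x$ and $W$ in the regression of $Y-\hat g$ on $(X_0,W,x)$. Let $\hat\pi$ be the coefficient of $W$ in the regression of $x$ on $(X_0,W)$. Set $\hat\sigma^2=\|M(Y-\hat g)\|^2/\nu$ and $\hat\tau^2=\|M_1x\|^2/\nu$.

The normalized risk of an estimator $\check\mu$ is

$$\rho_n(\check\mu,\vartheta)=\nu\tau^2\sigma^{-2}E_\vartheta(\check\mu-\mu)^2.$$

**Theorem 1** *Under conditions (i)–(iv) in the Appendix, uniformly over $\Theta$,*

$$\|M_0(\hat g-g)\|^2=O_p(n^{1/3}),\qquad \nu\hat\sigma^2/\sigma^2=\|M\varepsilon\|^2+O_p(n^{1/3}),$$

*and $\sqrt\nu\,\tau(\hat\mu-\mu)/\sigma-e^T\varepsilon\to0$ in mean square. Hence $\rho_n(\hat\mu,\vartheta)\to1$ uniformly.*

So $\rho_n$ is asymptotically the risk relative to the full model. We call a sequence of estimators **safe** if

$$\limsup_{n\to\infty}\ \sup_{\vartheta\in\Theta}\rho_n(\check\mu,\vartheta)\le1.$$

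Let $\Theta(s)$ be the subset of $\Theta$ on which $(\pi_j,\beta_{u,j})\ne(0,0)$ for at most $s$ indices $j$. An oracle that knows $g$ and fits $s$ covariates including the relevant ones has risk $\nu/(N-s-2)$. This tends to $1-\kappa$ when $s=o(n)$. The irrelevant covariates therefore account for a fraction $\kappa$ of the risk of the full model.

## 3 Safe Averaging and Its Limits

The results are expressed through the following problem. Observe $U\sim N(m,I_2)$ with $m\in[0,\infty)^2$, and estimate $\theta(m)=(m_1-m_2)/\sqrt2$. For a measurable rule $\delta$, write $R(\delta,m)=E_m\{\delta(U)-\theta(m)\}^2$. The rule $\delta=\theta$ has constant risk 1. Define

$$r^*=\inf\Big\{R(\delta,0):\ \sup_{m\in[0,\infty)^2}R(\delta,m)\le1\Big\}. \tag{3.1}$$

### 3.1 The Estimator

Form the $q\times2$ matrices

$$\gamma=\sqrt N(\pi/\tau,\ \beta_u/\sigma),\qquad \hat\gamma=\sqrt N(\hat\pi/\hat\tau,\ \hat\beta_u/\hat\sigma).$$

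For $t\in[1,\infty]$ and $v\in\mathbb R^2$, let $\psi(v)=v(1+\|v\|^2/t^2)^{-1/2}$, and apply $\psi$ to matrices row by row. This map takes the place of screening, since it caps the influence of any one covariate. For a $q\times2$ matrix $v$, put

$$\Gamma(v)=\psi(v)^T\Sigma\,\psi(v).$$

Let $\Xi$ have two independent $N(0,\Sigma^{-1})$ columns. By rotation invariance in $\mathbb R^2$, $E\Gamma(\Xi)=c_nI_2$, where $c_n$ depends only on $\Sigma$ and $t$.

With $a_1=(1,1)^T/\sqrt2$ and $a_2=(1,-1)^T/\sqrt2$, define for $i=1,2$

$$U_{n,i}=\sqrt{\frac{\nu}{2qN}}\,\{a_i^T\Gamma(\hat\gamma)a_i-c_n\},\qquad m_{n,i}=\sqrt{\frac{\nu}{2qN}}\;a_i^T\Gamma(\gamma)a_i\ge0.$$

For a function $\phi$ on $\mathbb R^2$, our estimator is

$$\tilde\mu_\phi=\hat\mu+\frac{\hat\sigma}{\hat\tau}\sqrt{\frac{q}{N\nu}}\;\phi(U_n). \tag{3.2}$$

To see the relation to model averaging, take $t=\infty$ and $\phi=w\theta$ for a weight function $w$. Let $\hat\mu_0$ be the coefficient of $x$ in the narrow regression of $Y-\hat g$ on $(X_0,x)$. The omitted-variable formula gives

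$$\tilde\mu_\phi=\hat\mu+w(U_n)\,\frac{\|M_0x\|^2}{N\hat\tau^2}\,(\hat\mu_0-\hat\mu).$$

The fraction tends to 1 in probability when $m_n$ is bounded, so $w(U_n)$ is then asymptotically the weight of the narrow model.

**Theorem 2** *Assume conditions (i)–(iv). Let $\phi$ be continuous with compact support, and let $t=t_n\to\infty$, where $t_n=\infty$ is allowed. Then*

$$\sup_{\vartheta\in\Theta}\big|\rho_n(\tilde\mu_\phi,\vartheta)-\{1-\kappa+\kappa R(\theta-\phi,m_n)\}\big|\to0.$$

### 3.2 The Best Attainable Risk

The next theorem is the main result.

**Theorem 3** *Assume conditions (i)–(iv).*

*(a) Every safe sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{\vartheta\in\Theta(0)}\rho_n(\check\mu,\vartheta)\ge1-\kappa+\kappa r^*.$$

*(b) If $s=o(\sqrt q)$, there are $t_n$ and $\phi_n$ for which (3.2) is safe and*

$$\lim_{n\to\infty}\ \sup_{\vartheta\in\Theta(s)}\rho_n(\tilde\mu_{\phi_n},\vartheta)=1-\kappa+\kappa r^*.$$

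*(c) If $s/\sqrt q\to\infty$, every safe sequence satisfies*

$$\lim_{n\to\infty}\ \sup_{\vartheta\in\Theta(s),\ \beta_u=0}\rho_n(\check\mu,\vartheta)=1.$$

*Parts (a) and (c) remain true if $\eta$ and $\alpha$ are known.*

By (a) and (b), gaining on all submodels with $o(\sqrt q)$ relevant covariates costs no more than gaining on the narrow model alone. The nonzero coefficients may have any size. By (c), beyond this order no safe combination of screening, selection and averaging gains uniformly, even when the narrow model for the response is exactly true.

The limit problem also shows what FIC leaves unused. For $t=\infty$, the estimated bias of the narrow model is a multiple of $\theta(U_n)$. Since $\theta(m)$ ranges over $\mathbb R$, a rule that depends only on $\theta(U)$ and has risk at most 1 must equal $\theta(U)$. A safe gain therefore requires $U_1+U_2$, which measures the total association of $W$ with $x$ and $Y$.

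## 4 Evaluation of the Constant

**Theorem 4** *We have $0.052<r^*<0.096$. The upper bound is given by the rule*

$$\delta_0(u)=\{\max(u_1,c)-\max(u_2,c)\}/\sqrt2,\qquad c=0.83.$$

For this rule, $\theta-\delta_0=w\theta$ with

$$w(u)=\frac{\min(u_1,c)-\min(u_2,c)}{u_1-u_2}\in[0,1]\qquad(u_1\ne u_2).$$

It uses the narrow model when both statistics are below $c$, uses the full model when both are above $c$, and averages otherwise.

The function $\phi=w\theta\,(1-\|u\|/A)_+$ is covered by Theorem 2. Its limit risk $R(\theta-\phi,m)$ is at most $1+O(1/A)$ on the quadrant and at most $0.096+O(1/A)$ at zero (Section A.5).

The resulting ratios to the mean squared error of the full model are as follows.

| $\kappa$ | Oracle submodel, $s=o(n)$ | Best safe, $s=o(\sqrt q)$ | Best safe, $s/\sqrt q\to\infty$ |
|---|---|---|---|
| 0.1 | 0.9 | 0.905 to 0.910 | 1 |
| 0.5 | 0.5 | 0.526 to 0.548 | 1 |
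| 0.9 | 0.1 | 0.146 to 0.187 | 1 |

## 5 Discussion

In model (2.1), with proportionally many uncertain covariates, the full model can be improved at first order for a scalar focus, with no first-order loss anywhere. At sparse submodels, most of the excess variance can be removed. The remaining fraction $r^*$ does not depend on $\kappa$, the link or the design.

The results have several limitations. Safety is an asymptotic property, and we do not claim that (3.2) dominates the full model at each sample size. Normality is used in both the construction and the lower bounds, and the uncertain covariates enter only the linear part. Our regime differs from the simulations of Yu et al. (2013), which have few covariates and heavy-tailed errors, so we do not claim to explain their numerical gains. We have not found a closed form for $r^*$, nor the optimal risk when $s$ is of exact order $\sqrt q$.

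## Appendix: Proofs of Theorems

### A.1 Assumptions

Let $K,K_1>1$ be constants.

(i) Model (2.1) holds, with $1/K\le\sigma\le K$, $\tau>0$, and all linear coefficients unrestricted.

(ii) The dimension of $Z_i$ is fixed and $\|Z_i\|\le K$. The link satisfies $|\eta|\le K$ and $|\eta'|\le K$, and $\eta'$ is $K$-Lipschitz.

(iii) $X_0$ has a fixed number of linearly independent columns, including the constant. Also $q/n\to\kappa\in(0,1)$, and the eigenvalues of $\Sigma$ lie in $[1/K_1,K_1]$.

(iv) For all $f,f'\in\mathcal G$, $\ \|M_0(f-f')\|^2\le K_1\{\|M_1(f-f')\|^2+n^{1/3}\}$.

Condition (iv) says that $W$ cannot imitate the index component.

On $[-K,K]$, the links in (ii) have sup-norm entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering the index sphere adds $O(\log(1/\epsilon))$. Hence $\mathcal G$ has a sup-norm $n^{-2/3}$-net $\mathcal N$ with $\log|\mathcal N|=O(n^{1/3})$.

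The design conditions hold in the following standard example. Let the rows of $W$ be i.i.d. normal, independent of $(Z,X_0)$, with covariance eigenvalues bounded away from 0 and $\infty$. For a suitable $K_1$, the eigenvalue bound in (iii) fails with exponentially small probability, by the usual Wishart bounds. For fixed $d$, the ratio $\|M_1d\|^2/\|M_0d\|^2$ is $\mathrm{Beta}(\nu/2,q/2)$. It is below $(1-\kappa)/2$ with exponentially small probability, so a union bound over pairs in $\mathcal N$ gives (iv).

Below, $C$ is a generic constant, and matrix norms are Frobenius norms unless marked otherwise. We use four standard facts.

* **Poincaré inequality.** If $G\sim N(0,V)$, then $\operatorname{Var}F(G)\le\|V\|_{op}E\|\nabla F(G)\|^2$.
* **Gebelein inequality.** If $G,G'$ are jointly normal standard vectors with cross-covariance $rI$ and $Ef(G)=0$, then $|Ef(G)h(G')|\le|r|\,\|f\|_2\|h\|_2$.
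* **Admissibility** (Hodges and Lehmann, 1951). If $T\sim N(h,1)$ and $E_h\{d(T)-h\}^2\le1$ for all real $h$, then $d(T)=T$ almost surely.
* **Passage to the limit.** Suppose that under $\mathbb P_n$, $(D_n,T_n)\xrightarrow{d}(D,T)$, $ED_n^2=O(1)$, and $d\mathbb Q_n/d\mathbb P_n=L(T_n)+o_p(1)$ with $L\ge0$ continuous. If $b_n\to b$, the Fatou and Jensen inequalities give

$$E\big[L(T)\{E(D\mid T)-b\}^2\big]\le\liminf E_{\mathbb Q_n}(D_n-b_n)^2. \tag{A.1}$$

### A.2 Proof of Theorem 1

The vector $e$ is uniform on the unit sphere of the range of $M_1$ and is independent of $\varepsilon$. Also $M=M_1-ee^T$. By normal and spherical tail bounds, with probability at least $1-C\exp(-n^{1/3})$, all $d=f-g$ with $f\in\mathcal N$ satisfy

$$(e^Td)^2\le Cn^{-2/3}\|M_1d\|^2,\qquad |\varepsilon^TMd|\le Cn^{1/6}\|Md\|,$$

and $\|\varepsilon\|\le C\sqrt n$.

Work on this event. Write $\hat d=\hat g-g=d+r$, with $d$ as above and $\|r\|\le n^{-1/6}$. The definition of $\hat g$ gives

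$$\|M\hat d\|^2\le2\sigma\varepsilon^TM\hat d\le Cn^{1/6}\|M\hat d\|+Cn^{1/3}.$$

Therefore $\|M\hat d\|^2\le Cn^{1/3}$ and

$$0\le\sigma^2\|M\varepsilon\|^2-\nu\hat\sigma^2\le2\sigma\varepsilon^TM\hat d\le Cn^{1/3}.$$

Since $\|M_1d\|^2=\|Md\|^2+(e^Td)^2$, for large $n$ we also have $\|M_1\hat d\|^2\le Cn^{1/3}$ and $(e^T\hat d)^2\le Cn^{-1/3}$. Condition (iv) now gives the bound on $\|M_0\hat d\|^2$.

Off the event, $(e^T\hat d)^2\le4K^2n$. Hence $E(e^T\hat d)^2\to0$. Finally,

$$\sqrt\nu\,\tau(\hat\mu-\mu)/\sigma=(\tau/\hat\tau)(e^T\varepsilon-e^T\hat d/\sigma),$$

where $\nu\hat\tau^2/\tau^2\sim\chi^2_\nu$ is independent of $(e,\varepsilon,\hat d)$ and $e^T\varepsilon\sim N(0,1)$. This proves the last claim. ∎

### A.3 Proof of Theorem 2

Let $O=M_0W(N\Sigma)^{-1/2}$, which has orthonormal columns. Put $\xi=O^T(\varepsilon',\varepsilon)$, $\Xi=\Sigma^{-1/2}\xi$ and $\mathcal E=\|\psi(\gamma)\|^2$.

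**Lemma 1** *Let $\Delta=O_p(n^{-1/2})$ be a random $2\times2$ matrix, and let $t\to\infty$. Uniformly over deterministic $\gamma\in\mathbb R^{q\times2}$,*

$$\Gamma\{(\gamma+\Xi)(I+\Delta)\}-c_nI=\xi^T\xi-qI+q(\Delta+\Delta^T)+\Gamma(\gamma)+o_p(\sqrt q+\mathcal E). \tag{A.2}$$

*Proof.* The map $\psi$ is odd, 1-Lipschitz and bounded by $t$. It has $D\psi(0)=I$ and $\|D^2\psi\|\le C/t$. Subscripts $j,k$ denote rows.

Put $b_j=\min(\|\gamma_j\|,t)$, so that $\sum b_j^2\le2\mathcal E$. Let $d_j(y)=\psi(\gamma_j+y)-\psi(y)$. Then

$$\|d_j(y)\|\le2b_j,\qquad \|Dd_j(y)\|\le Cb_j/t,\qquad \|d_j(y)-d_j(-y)\|\le Cb_j^2/t. \tag{A.3}$$

The last bound holds because $d_j(y)-d_j(-y)$ equals the second difference $\psi(y+\gamma_j)+\psi(y-\gamma_j)-2\psi(y)$.

Let $d$ be the matrix with rows $d_j(\Xi_j)$, and let $J=d^T\Sigma\psi(\Xi)$. Then

$$\Gamma(\gamma+\Xi)=\Gamma(\Xi)+d^T\Sigma d+J+J^T.$$

*The noise term.* Let $F$ be an entry of $\Gamma(\Xi)-\Xi^T\Sigma\Xi$. We have $\|\psi(y)-y\|\le C\|y\|^2/t$ and $\|D\psi(y)-I\|\le C\|y\|/t$. Thus $|EF|\le Cq/t$ and

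$$E\|\nabla F\|^2\le Ct^{-2}\sum_jE\{\|\Xi_j\|^2\|(\Sigma\Xi)_j\|^2+\|\Xi_j\|^4\}\le Cq/t^2.$$

Since $\Xi^T\Sigma\Xi=\xi^T\xi$, it follows that $c_n/q\to1$ and, by the Poincaré inequality,

$$\Gamma(\Xi)-c_nI=\xi^T\xi-qI+o_p(\sqrt q).$$

*The signal term.* As $d_j(0)=\psi(\gamma_j)$, (A.3) gives $E\|d-\psi(\gamma)\|^2\le C\mathcal E/t^2$. Hence $d^T\Sigma d=\Gamma(\gamma)+O_p(\mathcal E/t)$.

*The cross term.* Let $(r_{jk})$ be the correlation matrix corresponding to $\Sigma^{-1}$. By (iii) and the Cauchy–Schwarz inequality, $\sum_k|\Sigma_{jk}r_{jk}|\le C$. Since $\psi$ is odd and $\Xi$ is symmetric, only the odd part of $d_j$ contributes to $EJ$. The Gebelein inequality and (A.3) give

$$\|EJ\|\le C\sum_{j,k}|\Sigma_{jk}r_{jk}|\,b_j^2/t\le C\mathcal E/t.$$

Each row of $\Sigma\psi(\Xi)$ has mean zero, and so has bounded second moment by the Poincaré inequality. A second use of that inequality bounds the variance of each entry of $J$ by

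$$C\sum_j(b_j/t)^2E\|\{\Sigma\psi(\Xi)\}_j\|^2+CE\|\Sigma d\|^2\le C\mathcal E.$$

So $J=O_p(\mathcal E/t+\sqrt{\mathcal E})$. This proves (A.2) for $\Delta=0$.

*The change of scale.* For a row vector $v$ and $B=I+\Delta$,

$$\psi(vB)=\psi(v)B\left(\frac{1+\|v\|^2/t^2}{1+\|vB\|^2/t^2}\right)^{1/2}.$$

For small $\Delta$, this gives $\|\psi(vB)-\psi(v)B\|\le C\|\Delta\|\,\|\psi(v)\|^2/t$. Sum over the rows of $\gamma+\Xi$, using $\|\psi(\gamma_j+\Xi_j)\|\le b_j+\|\Xi_j\|$. We obtain

$$\|\psi\{(\gamma+\Xi)B\}-\psi(\gamma+\Xi)B\|^2=O_p\{(\mathcal E+q/t^2)/n\},$$

and also $\|\psi(\gamma+\Xi)\|^2=O_p(\mathcal E+q)$. Therefore

$$\Gamma\{(\gamma+\Xi)B\}=B^T\Gamma(\gamma+\Xi)B+o_p(\sqrt q+\mathcal E).$$

The case $\Delta=0$ shows that $\Gamma(\gamma+\Xi)=qI+o_p(q)+O_p(\mathcal E)$. Expanding the right side now gives (A.2). ∎

We turn to the theorem. It suffices to treat an arbitrary sequence $\vartheta_n\in\Theta$, and we may pass to subsequences. The normal equations give

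$$\hat\gamma=(\gamma'+\Xi)(I+\Delta),\qquad I+\Delta=\begin{pmatrix}\tau/\hat\tau&-(\hat\mu-\mu)\tau/\hat\sigma\\0&\sigma/\hat\sigma\end{pmatrix},$$

where $\gamma'=\gamma-\big(0,\ \Sigma^{-1/2}O^T(\hat g-g)/\sigma\big)$.

The fit $\hat g$ depends on the errors only through $M_1\varepsilon$ and $M_1\varepsilon'$. So $\gamma'$ is independent of $\Xi$, and Lemma 1 applies conditionally on $\gamma'$. Theorem 1 gives $\|\psi(\gamma')-\psi(\gamma)\|^2=O_p(n^{1/3})$. Thus $\Gamma(\hat\gamma)-c_nI$ equals the right side of (A.2), with the original $\gamma$ and $\mathcal E$.

Put $z=e^T\varepsilon$ and

$$z_\tau=\frac{\|M_1\varepsilon'\|^2-\nu}{\sqrt{2\nu}},\qquad z_\sigma=\frac{\|M\varepsilon\|^2-\nu}{\sqrt{2\nu}},\qquad z_i'=\frac{\|\xi a_i\|^2-q}{\sqrt{2q}}.$$

These five variables are independent and asymptotically standard normal. Let $z_{1,2}=(z_\tau+z_\sigma)/2\pm z/\sqrt2$. Then $(z_1,z_2,z_1',z_2')\xrightarrow{d}N(0,I_4)$, and Theorem 1 gives

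$$a_i^T(\Delta+\Delta^T)a_i=-\sqrt{2/\nu}\,z_i+o_p(n^{-1/2}).$$

By (iii), $\|m_n\|\asymp\mathcal E/\sqrt q$. Hence

$$U_n=m_n+\zeta+o_p(1+\|m_n\|),\qquad \zeta_i=\sqrt{1-\kappa}\,z_i'-\sqrt\kappa\,z_i\quad(i=1,2).$$

Define $\zeta_0=\sqrt{1-\kappa}\,z+\sqrt\kappa\,\theta(z_1',z_2')$. Then $(\zeta_0,\zeta_1,\zeta_2)\xrightarrow{d}N(0,I_3)$ and $z=\sqrt{1-\kappa}\,\zeta_0-\sqrt\kappa\,\theta(\zeta)$.

Since $\nu\hat\sigma^2\le\sigma^2\|M\varepsilon\|^2$, the ratio $\hat\sigma\tau/(\sigma\hat\tau)$ has bounded fourth moment for large $n$. It therefore tends to 1 in mean square. Up to a term vanishing in mean square, $\sqrt\nu\,\tau(\tilde\mu_\phi-\mu)/\sigma$ equals

$$z+\sqrt\kappa\,\phi(U_n)=\sqrt{1-\kappa}\,\zeta_0-\sqrt\kappa\{\theta(\zeta)-\phi(U_n)\}.$$

Its square is uniformly integrable because $\phi$ is bounded.

If $m_n\to m$, the risk tends to $1-\kappa+\kappa R(\theta-\phi,m)$, and $R(\theta-\phi,\cdot)$ is continuous. If $\|m_n\|\to\infty$, then $\phi(U_n)\to0$ in probability, and both the risk and $R(\theta-\phi,m_n)$ tend to 1. Every sequence has a subsequence of one of these two types. ∎

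### A.4 Proof of Theorem 3

We first establish two properties of (3.1). Suprema over $m$ are taken over the quadrant.

**Lemma 2** *(a) If $\sup_mR(\delta_k,m)\le1+o(1)$, then $\liminf R(\delta_k,0)\ge r^*$.*

*(b) For each $\epsilon>0$, there is a continuous, compactly supported $\phi$ with $\sup_mR(\theta-\phi,m)\le1+\epsilon$ and $R(\theta-\phi,0)\le r^*+\epsilon$.*

*Proof.* (a) Take a subsequence that attains the lower limit and converges weakly in $L^2\{N(0,I_2)\}$ to some $\delta$. By Mazur's lemma, suitable convex combinations of its tails converge to $\delta$ almost everywhere. Convexity and Fatou's lemma give $\sup_mR(\delta,m)\le1$ and $R(\delta,0)\le\liminf R(\delta_k,0)$. This also shows that the infimum in (3.1) is attained.

(b) Let $\delta$ attain it, and put $f=\theta-\delta$. Then $E_mf^2\le4$. Let $f_k=f\,1\{\|u\|\le k,\ |f|\le k\}$, so that $R(\theta-f_k,m)\le9$.

For $m$ in a fixed square, the $N(m,I_2)$ density is at most a constant times the sum of the densities at the four corners. Dominated convergence therefore gives $R(\theta-f_k,m)\to R(\delta,m)$ uniformly on bounded subsets of the quadrant.

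Let $G\sim N(0,I_2)$ be independent of $U$, and let $a>0$. Then $U'=U+aG$ and $U''=U-G/a$ are independent. With $b=(1+a^2)^{1/2}$, consider the randomized rule

$$\theta(U')-1\{\|U''\|\le A\}\,b\,f_k(U'/b).$$

Its risk is

$$b^2\{1-p(m)+p(m)R(\theta-f_k,m/b)\},\qquad p(m)=P_m(\|U''\|\le A).$$

Choose $a$ small, then $A$ so that $p(0)$ is close to 1, and then $k$ large. Since $p(m)\to0$ as $\|m\|\to\infty$, both required bounds hold.

Averaging over $G$ does not increase the risk, and gives a rule $\theta(U)-\phi(U)$. The function $\phi$ has compact support because $U=(U'+a^2U'')/b^2$. Writing the average as an integral over $U'$ shows, by dominated convergence, that $\phi$ is continuous. ∎

**Part (b).** Take $t^4=\sqrt q/(s+1)\to\infty$. On $\Theta(s)$ we have $\mathcal E\le st^2=o(\sqrt q)$, so $m_n\to0$ uniformly. Apply Theorem 2 to the functions from Lemma 2(b) with $\epsilon=1/k$, and let $k=k_n\to\infty$ slowly enough. The resulting estimator is safe, and the upper limit of its maximal risk on $\Theta(s)$ is at most $1-\kappa+\kappa r^*$. Equality follows from part (a).

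For both lower bounds, fix $g$ and subtract it from $Y$. Choose $\pi_0$ and $\beta_0$ so that the means of $x$ and $Y$ lie in the range of $O$. After an orthogonal change of coordinates, the data consist of $q$ rows $O^T(x,Y)$ with arbitrary means and $n-q$ rows with mean zero. Put $D_n=\sqrt\nu\,\check\mu$, and work along a subsequence attaining the lower limit in question.

**Part (a).** Let $\ell$ be that lower limit. Consider parameters for which the noise components of $(x+Y)/\sqrt2$ and $(x-Y)/\sqrt2$ are independent, with variances $\lambda_1$ and $\lambda_2$. This means

$$\tau^2=\frac{\lambda_1+\lambda_2}2,\qquad \mu=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2},\qquad \sigma^2=\tau^2(1-\mu^2).$$

Give the means in the first $q$ rows of these two vectors independent $N(0,v_1)$ and $N(0,v_2)$ priors. This defines a prior on $(\pi,\beta_u)$.

For $h\in\mathbb R$ and $m\in[0,\infty)^2$, put $h_1=-h_2=h/\sqrt2$ and

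$$\lambda_i=1+\sqrt{2/N}\,\big(h_i-m_i\sqrt{q/\nu}\big),\qquad \lambda_i+v_i=1+\sqrt{2/N}\,\big(h_i+m_i\sqrt{\nu/q}\big).$$

Then $v_i\ge0$, and the prior is supported on $\Theta(0)$ when $m=0$. Also $\sigma,\tau\to1$ and

$$\sqrt\nu\,\mu\to\sqrt{1-\kappa}\,h-\sqrt\kappa\,\theta(m).$$

Marginally, the data are four independent centered normal samples. For a sample of size $k$, changing the variance from 1 to $1+b\sqrt{2/k}$ has log likelihood ratio $b(\chi_k^2-k)/\sqrt{2k}-b^2/2+o_p(1)$. Here the four limiting values of $b$ are

$$\sqrt{1-\kappa}\,h_i-\sqrt\kappa\,m_i\quad\text{and}\quad\sqrt\kappa\,h_i+\sqrt{1-\kappa}\,m_i,\qquad i=1,2.$$

They form a linear isometric image of $(h,m)$. So the log likelihood ratio against $(h,m)=0$ is

$$(h,m^T)T_n-(h^2+\|m\|^2)/2+o_p(1),\qquad T_n\xrightarrow{d}N(0,I_3).$$

Safety gives $ED_n^2=O(1)$ at $(h,m)=0$, so $(D_n,T_n)$ converges along a further subsequence. By (A.1), there is a function $\bar D$ of independent variables $U_0\sim N(h,1)$ and $U\sim N(m,I_2)$ such that

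$$E\{\bar D(U_0,U)-\sqrt{1-\kappa}\,h+\sqrt\kappa\,\theta(m)\}^2$$

is at most 1 for all $(h,m)$, and at most $\ell$ for all $(h,0)$.

Now average over $h\sim N(0,A)$. Given $U_0$, the variable $h$ has mean $AU_0/(1+A)$ and variance $A/(1+A)$. Put $\delta_A(u)=-\kappa^{-1/2}E\bar D(U_0,u)$, where $U_0\sim N(0,1+A)$. By Jensen's inequality, the averaged risk is at least

$$(1-\kappa)\frac A{1+A}+\kappa R(\delta_A,m).$$

As $A\to\infty$, it follows that $\sup_mR(\delta_A,m)\le1+o(1)$. Lemma 2(a) then gives $\ell\ge1-\kappa+\kappa r^*$.

**Part (c).** We may assume $s\le q$. Put $p=s/(2q)$ and $v=2\sqrt q/s$, so that $v\to0$ and $pv=q^{-1/2}$. Let $u\in\mathbb R^q$ have independent entries, equal to $\pm\sqrt v$ with probability $p/2$ each and to 0 otherwise.

**Lemma 3** *Let $B$ be a $2q\times q$ matrix with bounded operator norm, and let $\omega\sim N(0,I_{2q})$. Put $H=B^TB$ and*

$$L=E_u\exp(\omega^TBu-\|Bu\|^2/2),\qquad Q=\frac{\|B^T\omega\|^2-\operatorname{tr}H}{2\sqrt q},\qquad V=\frac{\|H\|^2}{2q}.$$

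*Then $EL^2=O(1)$ and $\log L=Q-V/2+o_p(1)$.*

*Proof.* We may assume $V\to V_0$. For an independent copy $u'$ of $u$, we have $EL^2=E\exp(u^THu')$. Condition on the supports $S$ and $S'$. Using $\cosh y\le e^{y^2/2}$ twice, replace the random signs by normal variables. The conditional expectation is then at most

$$\det(I-v^2H_{SS'}H_{SS'}^T)^{-1/2}\le\exp(b\|H_{SS'}\|^2),\qquad b=\frac{v^2}{2(1-v^2\|H\|_{op}^2)}\to0.$$

The row and column sums of $(H_{jk}^2)$ are bounded. Average first over $S$ and then over $S'$, each time using

$$1-p+pe^y\le\exp\{(1+o(1))py\}\qquad\text{for }0\le y=o(1).$$

This yields

$$EL^2\le\exp\{(1+o(1))\,p^2b\|H\|^2\}=e^{V_0}+o(1). \tag{A.4}$$

The eigenvalues of $H$ are bounded, so $Q\xrightarrow{d}Q_0\sim N(0,V_0)$. Replacing $\omega$ by $\omega+Bu$ adds

$$(\|Hu\|^2+2u^THB^T\omega)/(2\sqrt q)$$

to $Q$. This term has mean $V$ and variance $O(q^{-1/2})$. So $Q\xrightarrow{d}N(V_0,V_0)$ under the law with density $L$.

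Let $l(y)=e^{y-V_0/2}$ and $f=\min(l,A)$. The last convergence gives $E\{Lf(Q)\}\to E\{l(Q_0)f(Q_0)\}$. Since $El(Q_0)^2=e^{V_0}$, (A.4) implies

$$\limsup E\{L-f(Q)\}^2\le E\{l(Q_0)-f(Q_0)\}^2.$$

Letting $A\to\infty$ shows that $L-l(Q)\to0$ in probability. As $Q$ is tight, the lemma follows. ∎

For $y\ge1$ and $h\in\mathbb R$, let $\mathbb P_{y,h}$ be the marginal law of the data under

$$\sigma=\tau=1,\qquad \mu=h/\sqrt\nu,\qquad \sqrt N\pi=\sqrt y\,u,\qquad \sqrt N\beta_u=-\lambda y^{-1/2}\Sigma^{-1}u,$$

where $\lambda=\mu\sqrt q=O(1)$. Let $\mathbb P_h$ be the law with the same $(\sigma,\tau,\mu)$ and $\pi=\beta_u=0$.

Put $P=O^Tx$ and $G=O^T(Y-\mu x)$. Let $T_n$ be $\nu^{-1/2}$ times the inner product of $x$ and $Y$ over the last $n-q$ rows. Direct calculation gives

$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=hT_n-\frac{h^2}2+\mu P^TG+\frac{\lambda^2}2+o_p(1).$$

The ratio $d\mathbb P_{y,h}/d\mathbb P_h$ is the $L$ of Lemma 3, with

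$$\omega=\begin{pmatrix}P\\G\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt y\,\Sigma^{1/2}\\-\lambda y^{-1/2}\Sigma^{-1/2}\end{pmatrix}.$$

Its value of $Q-V/2$ differs from the value at $h=0$ by $-\mu P^TG-\lambda^2/2+J_{n,y}$, where

$$J_{n,y}=\frac{\lambda^2(G^T\Sigma^{-1}G-\operatorname{tr}\Sigma^{-1})}{2y\sqrt q}-\frac{\lambda^4\operatorname{tr}\Sigma^{-2}}{4qy^2}.$$

For fixed $y$ and $h$, the law $\mathbb P_{y,0}$ is contiguous to $\mathbb P_0$ by (A.4), and $\mathbb P_0$ is contiguous to $\mathbb P_h$. All the remainders therefore vanish under $\mathbb P_{y,0}$. The terms in $P^TG$ cancel, leaving

$$\log\frac{d\mathbb P_{y,h}}{d\mathbb P_{y,0}}=hT_n-\frac{h^2}2+J_{n,y}+o_p(1).$$

Under $\mathbb P_{y,0}$, the vector $G$ is standard normal plus an independent vector of norm $O_p(1)$. So, up to $o_p(1)$, the term $J_{n,y}$ has second moment at most $C_h/y^2$, with $C_h$ free of $y$. By a diagonal argument, there is a sequence $y_n\to\infty$ along which the log likelihood ratio is $hT_n-h^2/2+o_p(1)$ for every rational $h$. The law of $T_n$ under $\mathbb P_{y,0}$ does not depend on $y$ and tends to $N(0,1)$.

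Let $(D,T)$ be a subsequential limit of $(D_n,T_n)$ under $\mathbb P_{y_n,0}$. By safety and (A.1), $E(D\mid T)$ has risk at most 1 for estimating the mean of $N(h,1)$. This holds for rational $h$, and hence for all $h$ by Fatou's lemma. Admissibility gives $E(D\mid T)=T$, so $ED^2\ge1$.

Finally, $u$ has at most $s$ nonzero entries with probability tending to 1. Conditioning on this event does not change the limit law of $D_n$. At $h=0$, the conditioned prior is supported on $\Theta(s)\cap\{\beta_u=0\}$. By Fatou's lemma, its average risk has lower limit at least $ED^2\ge1$. Safety gives the reverse inequality. ∎

### A.5 Proof of Theorem 4

Let $G\sim N(0,1)$, with distribution function $\Phi$.

*Upper bound.* Put

$$k(a)=E\max(G,a)=a\Phi(a)+\Phi'(a)>0,$$

$$h(a)=E\max(G,a)^2=a^2\Phi(a)+a\Phi'(a)+1-\Phi(a).$$

We have $h'(a)=2a\Phi(a)$, $h(-\infty)=1$ and $h(0.83)=0.98677\ldots$. So $h\le1$ on $(-\infty,c]$. By independence,

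$$R(\delta_0,m)=\tfrac12\{h(c-m_1)+h(c-m_2)\}-k(c-m_1)k(c-m_2)\le1.$$

Since $k(0.83)=0.94398\ldots$, we obtain $R(\delta_0,0)=h(c)-k(c)^2<0.096$.

For the cutoff in Section 4, note that $|w(U)\theta(U)|\le\sum_i(c+|U_i-m_i|)$. Replacing $(1-\|U\|/A)_+$ by the constant $(1-\|m\|/A)_+$ therefore changes the rule by $O(1/A)$ in $L^2$, uniformly in $m$. The result is a convex combination of $\theta$ and $\delta_0$, equal to $\delta_0$ when $m=0$. The stated bounds follow by convexity.

*Lower bound.* We use a constrained risk argument in the spirit of Brown and Low (1996). Let $b=2.6$, $L(y)=e^{by-b^2/2}$ and $l(y)=L\{\min(y,2.2)\}$. Then

$$A_1=El(G)=\Phi(-0.4)+e^{2.34}\Phi(-2.2)>0.4889,$$

$$A_2=E\{l(G)^2/L(G)\}=\Phi(-0.4)+e^{11.44}\Phi(-4.8)<0.4184,$$

$$A_3=El(G)^2=e^{6.76}\Phi(-3)+e^{4.68}\Phi(-2.2)<2.663.$$

Let $\delta$ have risk at most 1 at $(b,0)$ and at $(0,b)$. The Cauchy–Schwarz inequality gives

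$$E_0[l(U_1)\{b/\sqrt2-\delta(U)\}]\le\sqrt{A_2},\qquad E_0[l(U_2)\{b/\sqrt2+\delta(U)\}]\le\sqrt{A_2}.$$

Adding these and applying the inequality once more,

$$2\big(bA_1/\sqrt2-\sqrt{A_2}\big)\le E_0[\delta(U)\{l(U_1)-l(U_2)\}]\le\{2(A_3-A_1^2)R(\delta,0)\}^{1/2}.$$

Hence

$$R(\delta,0)\ge\frac{2(bA_1/\sqrt2-\sqrt{A_2})^2}{A_3-A_1^2}>\frac{2(0.2519)^2}{2.424}>0.052.\qquad∎$$
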